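# How Far Can Confidence Sets Shrink for Many Equivalent Discrete Distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives $n_k$ observations from each of $K$ distributions on $d$ symbols, all of them unknown permutations of one unknown distribution $q$. Assuming distinct positive masses and samples large enough to be matched, Maillard and Talebi obtained confidence intervals that shrink at rate $(\sum_k n_k)^{-1/2}$ on the support and $1/\max_k n_k$ off it. We give a polynomial-time procedure with an explicit bound on its widths for every $q$ and all sample sizes. Off the support, the rate improves to $1/\sum_k n_k$. Tied and nearly tied masses, which cannot be matched, are pooled as well. We also prove a lower bound, at every $q$, in terms of the same formula. For equal sample sizes, and for many unequal ones, it shows that our procedure, given $O(\log(dK/\delta))$ times more data, is as narrow as any valid procedure up to an absolute constant. The only possible exceptions are groups of symbols whose largest mass is positive but below $1/\max_k n_k$. Finally, a parity statistic pools samples that are too small to be matched at all.

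## 1 Introduction

A structural assumption lets observations of one distribution inform the estimation of another. Under *permutation-equivalence*, several discrete distributions have the same masses, attached to the symbols in unknown orders. This occurs in reinforcement learning, where different state-action pairs often share a transition law up to a relabeling of the next states [2].

A natural way to use this structure is to match symbols across samples and merge their counts. Matching fails when two masses are close, and it is never unique among symbols of mass zero. We show that the samples remain informative in both situations, and we determine how much they can shrink a confidence interval.

**Related work: Matching, moments and shuffling.** The closest work, and the best guarantee we know for this problem, is that of Maillard and Talebi [1]. They assume that the positive masses are distinct. Their Theorem 1 merges two samples at a symbol when its mass is separated from every other mass by twice the sum of two individual confidence radii. When there are several zeros, their Theorem 2 bounds the interval at a zero by the radius of the largest suitable sample. They prove no lower bound.

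Estimating an unordered vector through moments is a classical idea. See [3] for a single discrete sample, [4] for Gaussian mixtures, and [5] for local minimax rates with clustered atoms. Rates governed by even powers also arise in tolerant testing [6]. These works do not treat confidence intervals for labeled masses from relabeled samples.

Our procedure uses the Christoffel function as a support estimate [7], together with the median-of-means principle. The lower bound borrows the blanket decomposition of the shuffle model [8], the description of extremal real-rooted polynomials that goes back to Arnold [9], and a maximization argument in the style of Ekeland [10]. Han and Niles-Weed [11] show that changing one of $m$ shuffled components costs $O(1/m)$ in squared total variation. Our Lemma 2 obtains this factor in Hellinger distance, together with the gain from matching moments.

**Outline and contribution.** Section 2 gives the model and Section 3 the procedure. In Section 4, Theorem 1 bounds the widths without any assumption on $q$, Theorem 2 is the lower bound, and Corollary 1 says when the two match. Theorem 3 treats samples too small to be matched. All proofs are in the appendices.

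## 2 Setup and Notations: Estimation without Matching

Let $\mathcal X$ have $d\ge2$ symbols and let $\mathcal K=\{1,\dots,K\}$.

**Definition 1 (Permutation-equivalence [1]).** The family $(p_k)_{k\in\mathcal K}$ is *equivalent* if $p_k=q\circ\sigma_k$ for a distribution $q$ and permutations $\sigma_k$ of $\mathcal X$.

*Source* $k$ supplies $n_k$ i.i.d. observations from $p_k$, with empirical distribution $\hat p_k$. The sources are independent, and their sizes $n_1\ge\dots\ge n_K\ge1$ are deterministic. For $\delta\in(0,1/10]$, put
$$N=\sum_k n_k,\qquad \ell=\lceil4\log(dK/\delta)\rceil,\qquad r_k=\sqrt{\ell/n_k},\qquad B(a,n)=\sqrt{\frac{a(1-a)}n}+\frac1n .$$
The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. The length of an interval $I$ is $|I|$.

Let $q_1\le\dots\le q_d$ be the masses of $q$. Sorting $p_k$ gives each symbol a *true rank* in source $k$, and sorting $\hat p_k$ gives it an *empirical rank*. Ties are broken by a fixed rule.

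**Individual confidence sets.** For the mean $\hat v$ of $n$ i.i.d. Bernoulli variables, let $\mathsf{CI}(\hat v,n)=\{v\in[0,1]:n\,\mathrm{kl}(\hat v,v)\le\ell\}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. By Chernoff's bound, this interval misses the true mean with probability at most $2e^{-\ell}$. Since $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2$, every $v\in\mathsf{CI}(\hat v,n)$ satisfies
$$|\sqrt v-\sqrt{\hat v}|\le\sqrt{\ell/n},\qquad |\mathsf{CI}(\hat v,n)|\le12B(v,n/\ell).\tag{1}$$

**Warming-up: two symbols.** Take $q=(\frac12-\varepsilon,\frac12+\varepsilon)$ and $n_k=n\ll\varepsilon^{-2}$, so that no sample reveals which symbol is heavier. Let $f^1,f^2$ be the frequencies of one symbol in the two halves of a sample. Under either labeling, $(f^1-\frac12)(f^2-\frac12)$ has mean $\varepsilon^2$ and standard deviation $O(1/n)$. Averaging over the sources places both masses within $O(\varepsilon+n^{-1/2}K^{-1/4})$ of $\frac12$.

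## 3 Building Confidence Sets from Symmetric Statistics

**Identification of a group of ranks.** We locate a group of ranks that contains the rank of $x$, and we pool the sources that can tell this group from its complement. Symbols inside the group are never matched. Let $\hat u_1\le\dots\le\hat u_d$ be the sorted values of $\sqrt{\hat p_1}$.

**Algorithm 1** (Refined interval $\overline{\mathsf{CI}}_{k,x}$).

1. Let $J=\{i:|\hat u_i-\sqrt{\hat p_k(x)}|\le3r_k\}$, and return $[0,1]$ if $J$ is empty. Put $u_-=\min_{i\in J}\hat u_i$ and $u_+=\max_{i\in J}\hat u_i$.
2. Let $\hat g=\min\{|\hat u_i-\hat u_{i'}|:i\in J,\ i'\notin J\}$, with $\hat g=1$ if $|J|=d$. Put $\mathcal A=\{k':4r_{k'}<\hat g\}$.
3. Let $I_0=\mathsf{CI}(\hat p_k(x),n_k)$ and $I_*=\{t\in[0,1]:u_--r_1\le\sqrt t\le u_++r_1\}$. If $\mathcal A$ is empty, return $I_0\cap I_*$.
4. Let $\hat v$ be the fraction of the observations from $\mathcal A$ whose symbol has empirical rank in $J$. Let $I_1=\mathsf{CI}(\hat v,\sum_{k'\in\mathcal A}n_{k'})$, with its lower endpoint replaced by $0$ if $|J|>1$.
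5. If $u_+-u_-\le3r_1$, compute $I_s$ by Algorithm 2 for every even $s\in[2,\ell]$.
6. If $|J|=1$, compute $I_{\rm par}$ by Algorithm 3.
7. Return the intersection of all the intervals computed.

**Pooling moments.** Every mass $t$ of the group satisfies $P(t)^2\le\sum_{i\in J}P(q_i)^2$ for every polynomial $P$. The right side does not depend on the labels, so all sources in $\mathcal A$ can estimate it.

**Algorithm 2** (Moment interval $I_s$).

1. From each $k'\in\mathcal A$, form $\lceil\ell/s\rceil$ rounds of $s$ batches. The batches are disjoint and have size $\nu_{k'}=\lfloor n_{k'}/(2\ell)\rfloor$. Put $\omega_{k'}=\nu_{k'}^s/\sum_{h\in\mathcal A}\nu_h^s$ and $\eta=8^s\sqrt{|J|\omega_1}$.
2. In a given round, let $f^v_{k',i}$ be the frequency in batch $v$ of the symbol of empirical rank $i$ in source $k'$. Define a linear functional on polynomials of degree at most $s$ by
$$\hat L(t^u)=\binom su^{-1}\sum_{\substack{U\subseteq\{1,\dots,s\}\\|U|=u}}\ \sum_{k'\in\mathcal A}\omega_{k'}\sum_{i\in J}\prod_{v\in U}f^v_{k',i}.$$
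3. For $b>0$, put $t_0=\min(b,u_+^2)$, $\tau=13r_1\sqrt b$, $z=(t-t_0)/\tau$ and $\mathbf v(t)=(1,z,\dots,z^{s/2})^\top$. Let
$$\hat M=\big(\hat L(z^{u+v})\big)_{0\le u,v\le s/2}+2s\eta\,\mathrm{Id}.$$
The round *accepts* $t$ if $\hat M\succ0$ and $\mathbf v(t)^\top\hat M^{-1}\mathbf v(t)\le1$. Let $S(b)$ be the set of $t\in[0,1]$ accepted by more than half of the rounds.
4. Start from $b=1$. While $b>1/N$ and $S(b)\subseteq[0,b/2]$, halve $b$. Return the convex hull of $S(b)$.

**Pooling parities.** The sign of $\prod_i(q_i-t)$ is also free of labels, and it changes when $t$ crosses a non-repeated mass.

**Algorithm 3** (Parity interval $I_{\rm par}$, for $J=\{i\}$).

1. For each source with $n_{k'}\ge6\ell$, draw a $\mathrm{Poi}(n_{k'}/2)$ number and keep that many observations, or all of them if there are too few. Let $Y_{k',y}$ be the resulting counts.
2. For $t\in\{0,1/N,\dots,1\}$, draw independent $Y'_{k',y,t}\sim\mathrm{Poi}(n_{k'}t/2)$. Put $\xi_{k'}(t)=\prod_{y\in\mathcal X}\operatorname{sign}(Y_{k',y}-Y'_{k',y,t})$, with $\operatorname{sign}0=0$. These variables are shared by all calls.
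3. Put $\ell'=\ell+\log(N+1)$ and start from $I_*$. For each grid point $t\in I_*$ and each $h$ with $n_h\ge6\ell$, compute $(-1)^{i-1}\sum_{k'\le h}\xi_{k'}(t)$. If it exceeds $\sqrt{2h\ell'}$, delete all points $\le t$. If it is below $-\sqrt{2h\ell'}$, delete all points $\ge t$.

Apart from sorting, counting and sampling, the procedure only inverts matrices of size at most $\ell$ and solves univariate polynomial inequalities of degree at most $\ell$. The number of such operations is polynomial in $d$, $N$ and $\ell$.

## 4 The Statistical Benefit of Equivalence and Its Limit

**Definition 2 (Block and width).** Fix $(k,x)$ and a level $\lambda>0$. Write $a=p_k(x)$, $\theta_y=p_k(y)$ and $g_y=|\sqrt{\theta_y}-\sqrt a|$. The *block* of $x$ is
$$\mathcal B=\{y:n_kg_y^2\le\lambda\}.$$
Let $m=|\mathcal B|$, $\theta_+=\max_{\mathcal B}\theta_y$ and $D=\theta_+-\min_{\mathcal B}\theta_y$. The *resolving sources* are $\mathcal R=\{k':n_{k'}g^2>\lambda\}$, where $g=\min_{y\notin\mathcal B}g_y$, or $g=1$ if $\mathcal B=\mathcal X$. For $\mathcal A\subseteq\mathcal K$ and even $s\ge2$, set
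$$\gamma_1=\sum_{y\in\mathcal B\setminus\{x\}}\theta_y,\qquad N_1(\mathcal A)=\sum_{k'\in\mathcal A}n_{k'},$$
$$\gamma_s=\min_{P}\Big(\sum_{y\in\mathcal B}P(\theta_y)^2\Big)^{1/s},\qquad N_s(\mathcal A)=\Big(\frac1m\sum_{k'\in\mathcal A}n_{k'}^s\Big)^{1/s},$$
where $P$ ranges over monic real polynomials of degree $s/2$. With $B(a,0)=\infty$, the *width* is
$$W(\lambda,\mathcal A)=D+\inf_{s\in\{1,2,4,6,\dots\}}\Big\{\gamma_s+B\big(a,N_s(\mathcal A)/\lambda\big)\Big\}.$$

The term $D$ measures the ambiguity in the label $x$. The term $\gamma_s$ measures what the first $s$ moments of the block leave undetermined, and $N_s$ is the effective sample size for these moments. For even $s$, we have $\gamma_s=0$ exactly when the block has at most $s/2$ distinct masses.

**Theorem 1 (Concentration benefit for every distribution).** For every equivalent family, with probability at least $1-\delta$, simultaneously for all $k$ and $x$,
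$$p_k(x)\in\overline{\mathsf{CI}}_{k,x}\qquad\text{and}\qquad|\overline{\mathsf{CI}}_{k,x}|\le C\,W(64\ell,\mathcal R).$$

When $\mathcal B=\{x\}$, the bound is $CB(a,N_1(\mathcal R)/\ell)$. This recovers [1, Theorem 1] for Bernstein intervals at level $\delta/K$, up to absolute constants in the width and in the separation threshold.

Now let $p_k(x)=0$, and suppose $n_kq_{\min}>64\ell$, where $q_{\min}$ is the least positive mass. Then $D=\gamma_1=0$, so
$$|\overline{\mathsf{CI}}_{k,x}|\le\frac{C\ell}{\sum_{k':\,n_{k'}q_{\min}>64\ell}n_{k'}}.$$
Thus a sum replaces the maximum of [1, Theorem 2], whatever the number of zeros.

Call a possibly randomized set $\hat C$ *valid* for $(k,x)$ if $\mathbb P(p_k(x)\in\hat C)\ge9/10$ under every equivalent family.

**Theorem 2 (Lower bound for every distribution).** Fix an equivalent family and $(k,x)$. Take the block at level $\lambda_0=1/200$, and put
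$$W^*=\min\{W(\lambda_0,\mathcal K),\ \theta_++1/N\}.$$
For every valid $\hat C$, there is an equivalent family with the same $q$ and the same value $p_k(x)=a$ under which
$$\mathbb P(\operatorname{diam}\hat C\ge cW^*)\ge1/2.$$

**Corollary 1 (Optimality at each $q$).** In the setting of Theorem 2, suppose that the sources of size at least $n_k$ hold at least $\alpha N$ observations. Give Algorithm 1 a sample of size $12800\,\ell\,n_{k'}$ from each source $k'$. With probability at least $1-\delta$,
$$|\overline{\mathsf{CI}}_{k,x}|\le CW^*/\alpha,$$
provided that $\theta_+=0$, or $\theta_+\ge1/n_1$, or $W(\lambda_0,\mathcal K)\le a$. In the remaining case, the bound holds with an extra factor $m_+$, the number of positive masses in the block.

Equal sample sizes give $\alpha=1$. For arbitrary sizes, the sources $k$ that violate the hypothesis together hold fewer than $\alpha N$ observations.

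**Remark (Rates for equal sample sizes).** Let $n_k=n>64\ell$, and suppose that all masses other than those listed below satisfy $ng_y^2>64\ell$. In the last two rows, suppose also $a\ge1/n$. Up to logarithmic factors, Theorems 1 and 2 give the following.

| Block of $x$ | Bound of [1] | Optimal width |
|---|---|---|
| One mass $a$ | $B(a,Kn)$ | $B(a,Kn)$ |
| Several zeros | $1/n$ | $1/(Kn)$ |
| Two masses at distance $0<D\le c\sqrt{a/n}$ | $\sqrt{a/n}$ | $D+\sqrt{a/n}\,K^{-1/4}$ |
| $m$ equal masses, $2\le m\le K$ | not covered | $\sqrt{a/n}\,(m/K)^{1/4}$ |

In particular, no valid procedure extends the rate $(Kn)^{-1/2}$ to tied masses.

Our last result replaces the separation condition on the other sources by a weight.

**Theorem 3 (Benefit of unmatched sources).** The event of Theorem 1 can be chosen so that the following also holds. Suppose $a>0$ and the block at level $64\ell$ is $\{x\}$. Put $\Lambda=\log^3(dN/\delta)$ and
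$$N'=\sum_{k':\,n_{k'}\ge\max(6\ell,1/a)}n_{k'}\prod_{y\ne x}\Big(1-e^{-\sqrt{n_{k'}}\,g_y/10}\Big)^2.$$
Then $|\overline{\mathsf{CI}}_{k,x}|\le C\big(\sqrt{a\Lambda/N'}+\Lambda/N'\big)$.

For example, let $q=(\frac12-\varepsilon,\frac12+\varepsilon)$. Take one source of size $C\ell/\varepsilon^2$ and $K-1\ge1$ sources of size $n\in[6\ell,\varepsilon^{-2}]$. For the large source, the bound of [1] is of order $\varepsilon$. Theorem 3 gives $1/(n\varepsilon\sqrt K)$ up to logarithms.

## 5 Conclusion

Statistics that ignore the labels remove the assumption of distinct masses and gain a factor of up to $K$ outside the support. In the cases covered by Corollary 1, the resulting widths are optimal at each $q$, up to one logarithmic factor in the sample sizes.

Besides that logarithm, two gaps remain. The bounds may differ by a factor $m_+$ for blocks of very small positive masses. We also do not determine the optimal width when most observations lie in sources that cannot resolve the block, where Theorem 3 gives only an upper bound. Our constants are not optimized, and use in reinforcement learning would require a time-uniform version.

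## Appendix A. Benefits of Equivalence: Proofs

Projecting the complex roots of a monic polynomial onto a real interval does not increase its modulus on that interval. Hence the minimum defining $\gamma_s$ is attained by a polynomial with all its roots in any given closed interval containing the masses. We use this fact here and in Appendix B.

**Lemma 1.** Fix an interval of ranks $J$, a set $\mathcal A=\{1,\dots,h\}$ with $n_h>16\ell$, and an even $s\in[2,\ell]$. Let $q_-,q_+$ be the extreme masses in $J$, and assume $\sqrt{q_+}-\sqrt{q_-}\le5r_1$. Define $m,\gamma_s,N_s$ from $(q_i)_{i\in J}$, and put $\varepsilon=\ell/N_s(\mathcal A)$.

Run Algorithm 2 with true ranks in place of empirical ranks. With probability at least $1-e^{-\ell}$, for every input $u_+\ge0$ with $|u_+-\sqrt{q_+}|\le r_1$,
$$[q_-,q_+]\subseteq I_s,\qquad |I_s|\lesssim q_+-q_-+\gamma_s+\sqrt{q_+\varepsilon}+\varepsilon.$$

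**Proof of Lemma 1.** Write $L(P)=\sum_{i\in J}P(q_i)$. Note that $q_+-q_-\le10r_1\sqrt{q_+}$ and $\nu_{k'}\ge n_{k'}/(4\ell)$.

**Step 1: Variance.** By binomial expansion, $\hat L((t-q_+)^u)$ is the average, over sets $U$ of size $u$, of
$$Z_U=\sum_{k'\in\mathcal A}\omega_{k'}\sum_{i\in J}\prod_{v\in U}(f^v_{k',i}-q_+).$$
Each $Z_U$ has mean $L((t-q_+)^u)$. The covariance matrix of $(f^v_{k',i})_{i\in J}$ has operator norm at most $q_+/\nu_{k'}$. Its $j$-th entrywise power is a principal submatrix of its $j$-th tensor power, so it has norm at most $(q_+/\nu_{k'})^j$.

Write $f^v_{k',i}-q_+=(f^v_{k',i}-q_i)+(q_i-q_+)$ and expand the product. Terms from different sources, or with different nonempty sets of centered factors, are uncorrelated. Therefore
$$\operatorname{Var}Z_U\le m\sum_{j=1}^u\binom uj(100r_1^2q_+)^{u-j}\sum_{k'\in\mathcal A}\omega_{k'}^2\Big(\frac{q_+}{\nu_{k'}}\Big)^j.$$
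For $j\le s$ we have $\omega_{k'}\nu_{k'}^{-j}\le\omega_1\nu_1^{-j}\le\omega_1(4r_1^2)^j$. Since the weights sum to one, $\operatorname{Var}Z_U\le m\omega_1\tau_0^{2u}$ with $\tau_0=11r_1\sqrt{q_+}$. The same bound holds for the average over $U$.

**Step 2: Good rounds.** Call a round *good* if $|(\hat L-L)((t-q_+)^u)|\le\eta\tau_0^u$ for $1\le u\le s$. For $u=0$ the error is zero. By Chebyshev's inequality, a round is bad with probability at most $s64^{-s}\le32^{-s}$.

The $R=\lceil\ell/s\rceil$ rounds are independent. The probability that at least half are bad is thus at most $2^R32^{-sR/2}\le4^{-sR}\le e^{-\ell}$. Assume from now on that more than half are good.

**Step 3: Coverage.** Let $b\ge q_+$. Then $|t_0-q_+|\le2r_1\sqrt b$, so $|t_0-q_+|+\tau_0\le\tau$. In a good round, binomial expansion gives $|(\hat L-L)(z^u)|\le\eta$ for all $u\le s$. Put $M=\sum_{i\in J}\mathbf v(q_i)\mathbf v(q_i)^\top$. The matrices have size $s/2+1\le s$, so
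$$M+s\eta\,\mathrm{Id}\preceq\hat M\preceq M+3s\eta\,\mathrm{Id}.\tag{2}$$
For $\hat M\succ0$, accepting $t$ is equivalent to $\mathbf v(t)\mathbf v(t)^\top\preceq\hat M$. Hence every good round accepts every $q_i$ with $i\in J$, and these masses lie in $S(b)$. In particular, the halving step preserves $b\ge q_+$, and $[q_-,q_+]\subseteq I_s$.

**Step 4: Length.** Let $P$ attain $\gamma_s$, with roots in $[q_-,q_+]$. These roots are within $\tau$ of $t_0$. The coefficient vector of $P$ in the basis $(z^u)$ therefore has Euclidean norm at most $(2\tau)^{s/2}$. Any $t\in S(b)$ is accepted by some good round, so (2) gives
$$\operatorname{dist}(t,[q_-,q_+])^s\le P(t)^2\le\gamma_s^s+3s\eta(2\tau)^s.$$
Now $(3s\eta)^{1/s}\le24(m\omega_1)^{1/(2s)}$ and $r_1^2(m\omega_1)^{1/s}\le2\varepsilon$. It follows that
$$\operatorname{dist}(t,[q_-,q_+])\le\gamma_s+C\sqrt{b\varepsilon}.\tag{3}$$
At termination, either $b\le1/N\le\varepsilon$, or some $t\in S(b)$ exceeds $b/2$. In the second case, $b/2\le q_++\gamma_s+C\sqrt{b\varepsilon}$. In both cases $b\lesssim q_++\gamma_s+\varepsilon$, and substituting in (3) proves the length bound. ∎

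**Proof of Theorem 1.**

**Step 1: The good event.** Let $\Omega$ be the intersection of the following events.

- All $dK$ individual intervals cover their masses.
- For each interval of ranks $J$ and each $\mathcal A=\{1,\dots,h\}$, the interval $\mathsf{CI}$ in step 4 of Algorithm 1, computed with true ranks, covers $\sum_{i\in J}q_i$. The underlying count is binomial.
- The event of Lemma 1 holds for each $(J,\mathcal A,s)$ satisfying its hypotheses.
- The event $\Omega_{\rm par}$ of Appendix C holds. It fails with probability at most $3Ke^{-\ell}$.

Since $d\ge2$ and $\ell\ge12$,
$$\mathbb P(\Omega^c)\le d^2K(4+\ell/2)e^{-\ell}\le d^2Ke^{-\ell/2}\le\delta.$$
We work on $\Omega$.

**Step 2: Coverage.** Sorting does not increase the maximum distance between two vectors, so (1) gives $|\hat u_i-\sqrt{q_i}|\le r_1$ for all $i$. Thus $J$ contains the true rank of $x$, and $a\in I_0\cap I_*$.

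Let $k'\in\mathcal A$. Since $\hat g\le1$, we have $n_{k'}>16\ell$. For $i\in J$ and $i'\notin J$,
$$|\sqrt{q_i}-\sqrt{q_{i'}}|\ge\hat g-2r_1>2r_{k'}.$$
By (1), the symbols of source $k'$ with empirical rank in $J$ are exactly those with true rank in $J$. The statistics $\hat v$ and $\hat L$ depend only on these sets of symbols, so they equal their true-rank versions. As $\Omega$ covers all possible pairs $(J,\mathcal A)$, it applies to the pair selected from the data.

It follows that $a\in I_1$. If $u_+-u_-\le3r_1$, then $\sqrt{q_+}-\sqrt{q_-}\le5r_1$, and Lemma 1 gives $a\in I_s$. Step 1 of Appendix C gives $a\in I_{\rm par}$.

**Step 3: Recovering the block.** At level $64\ell$, the block is $\{y:g_y\le8r_k\}$. Suppose that some $y\in\mathcal B$ has $g_y>r_k$. Then
$$D\ge g_y(\sqrt{\theta_y}+\sqrt a)\ge r_k\max(\sqrt a,r_k),$$
so (1) gives $|I_0|\lesssim D$, which suffices.

Otherwise, $g_y\le r_k$ on $\mathcal B$ and $g_y>8r_k$ off it. Hence $J$ is exactly the set of true ranks of $\mathcal B$. If $\mathcal B\ne\mathcal X$, then $\hat g\ge g-3r_k\ge g/2$. If $\mathcal B=\mathcal X$, then $\hat g=g$. In both cases $\mathcal R\subseteq\mathcal A$. We may assume $\mathcal R\ne\emptyset$, since otherwise $W=\infty$.

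**Step 4: The order $s=1$.** If $m=1$, then $|I_1|\le12B(a,N_1(\mathcal R)/\ell)$. This proves the theorem in that case, because $N_s\le N_1$ for all $s$.

Let $m\ge2$. Then $a\le D+\gamma_1$, so the block has total mass at most $D+2\gamma_1$. By (1), $|I_1|\lesssim D+\gamma_1+\ell/N_1(\mathcal R)$.

**Step 5: Even orders, for $m\ge2$.** If $a>2/3$, then $D>1/3$ and the bound is trivial. Otherwise $\sqrt{a/n}+1/n\lesssim B(a,n)$ for all $n>0$. The definition of $I_*$ gives
$$|I_*|\lesssim D+r_1\sqrt a+r_1^2.$$
If $s>\ell$, then $N_s\le K^{1/s}n_1\le en_1$, so $I_*$ satisfies the bound of order $s$. If $u_+-u_->3r_1$, then $\sqrt{q_+}-\sqrt{q_-}>r_1$. This gives $D\ge r_1\max(\sqrt a,r_1)$, so $|I_*|\lesssim D$.

In the remaining case, Lemma 1 and $q_+\le a+D$ give $|I_s|\lesssim D+\gamma_s+B(a,N_s(\mathcal R)/\ell)$. Taking the infimum over $s$ completes the proof. ∎

## Appendix B. Limits of Equivalence: Proofs

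We write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The distance $H$ dominates total variation, and $H^2$ is jointly convex and subadditive over products.

Let $\Pi_n(\vartheta)$ be the law of the *unordered* collection of $m$ independent variables $\mathrm{Poi}(n\vartheta_y)$. In Lemmas 2 and 3, we fix
$$0<w\le\tfrac14\min\big(a,\sqrt{a/n_1}\big),\qquad I=[a-w,a+w].$$

Given $\vartheta\in I^m$, choose $s\ge2$ coordinates and let $f$ be the monic polynomial having their values as roots. Suppose that $\varepsilon>0$ and that $f-\varepsilon$ has all its roots in $I$. A *move* replaces the chosen coordinates by these roots. By Newton's identities, it preserves the power sums of orders below $s$ and increases that of order $s$ by $s\varepsilon$.

**Lemma 2 (Cost of a move).** If a move takes $\vartheta$ to $\vartheta'$, then for $1\le n\le n_1$,
$$H(\Pi_n(\vartheta),\Pi_n(\vartheta'))\le\kappa_n\,s\varepsilon,\qquad\text{where}\quad\kappa_n=\frac{(13\sqrt{n/a})^s}{\sqrt m}.$$

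**Proof of Lemma 2.** Put $\tau=\sqrt{a/n}$. For complex $z$, let $\pi_z(i)=e^{-nz}(nz)^i/i!$. Summing the exponential series gives, for $u>0$,
$$\sum_i|\pi_z(i)|^2/\pi_u(i)=\exp(n|z-u|^2/u).\tag{4}$$

**Step 1: A common component.** Let $\mu=\min(\pi_{a-w},\pi_{a+w})$. Its total mass is at least $1-\sqrt n(\sqrt{a+w}-\sqrt{a-w})\ge1/2$. Let $Q\ge\mu$ be its normalization. For each $i$, the map $u\mapsto\pi_u(i)$ is log-concave. Hence $\pi_u\ge\mu\ge Q/2$ for all $u\in I$.

**Step 2: The moved coordinates.** For complex $\zeta$, let $F_\zeta$ be the average of $\pi_{z_1}\otimes\dots\otimes\pi_{z_s}$ over all orderings of the roots $z_1,\dots,z_s$ of $f-\zeta$. Each entry of $F_\zeta$ is $e^{-n(z_1+\dots+z_s)}$ times a symmetric polynomial in the roots. The sum of the roots does not depend on $\zeta$, so each entry is a polynomial in $\zeta$.

Let $|\zeta|\le\tau^s$. Each root $z$ of $f-\zeta$ is within $\tau$ of a root of $f$, hence within $3\tau/2$ of both $a-w$ and $a+w$. Using $1/Q\le1/\pi_{a-w}+1/\pi_{a+w}$ and (4), we get $\sum_i|\pi_z(i)|^2/Q(i)\le2e^3<41$. In the norm $\|F\|^2=\sum|F|^2/Q^{\otimes s}$, this gives $\|F_\zeta\|\le41^{s/2}$.

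Since $f-\varepsilon$ has a root in $I$, we have $\varepsilon\le(2w)^s\le\tau^s$. Apply the Schwarz lemma to the inner product of $F_\zeta-F_0$ with each finitely supported unit vector. This yields
$$\|F_\varepsilon-F_0\|\le2\cdot41^{s/2}\,\varepsilon/\tau^s.\tag{5}$$

**Step 3: The other coordinates.** Generate each of the other $m-s$ counts with a fair coin, drawing from $Q$ on heads and from $2\pi_{\vartheta_y}-Q$ on tails. Condition on the coins and on the values drawn on tails. These have the same law before and after the move.

Suppose there are $h$ heads, and list the remaining $s+h$ counts in uniformly random order. Their density with respect to $Q^{\otimes(s+h)}$ is the U-statistic $U_\zeta$ with kernel $F_\zeta/Q^{\otimes s}$, where $\zeta=0$ before the move and $\zeta=\varepsilon$ after it. Step 1 gives $U_0\ge2^{-s}$.

The variance of a U-statistic of order $s$ in $s+h$ i.i.d. variables is at most $s/(s+h)$ times the variance of its kernel [12]. As $U_\varepsilon-U_0$ has mean zero, the conditional squared Hellinger distance is at most
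$$\mathbb E_Q\frac{(U_\varepsilon-U_0)^2}{U_0}\le2^s\frac s{s+h}\|F_\varepsilon-F_0\|^2.$$
Finally, $s+h$ stochastically dominates $1+\mathrm{Bin}(m-1,\frac12)$, so $\mathbb E[1/(s+h)]\le2/m$. By convexity and (5),
$$H^2(\Pi_n(\vartheta),\Pi_n(\vartheta'))\le\frac{8s\,82^s\varepsilon^2}{m\tau^{2s}}\le(\kappa_ns\varepsilon)^2.\qquad∎$$

**Lemma 3 (Reaching the boundary).** Let $j\ge0$, $s=2j+2$ and $\theta\in I^m$. For a set $T$ of coordinates, let $\Gamma(T)$ be the minimum of $\sum_{y\in T}P(\theta_y)^2$ over monic $P$ of degree $j$. Suppose that
$$\Gamma(T)>(j+1)(2w)^{2j}\tag{6}$$
holds for the set of all coordinates. Then some $\theta'\in I^m$ has the same sum as $\theta$, has a coordinate in $\{a-w,a+w\}$, and satisfies
$$H(\Pi_n(\theta),\Pi_n(\theta'))\le\kappa_n(3w)^s\qquad(1\le n\le n_1).$$

**Proof of Lemma 3.** Choose $T$ minimal under inclusion subject to (6). Remove one coordinate, take a minimizing polynomial with roots in $I$, and put the coordinate back. This shows that $\Gamma(T)\le(j+2)(2w)^{2j}$.

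Write $\Delta(\vartheta)=\sum_y(\vartheta_y^s-\theta_y^s)$. Consider the vectors $\vartheta\in I^m$ that agree with $\theta$ off $T$, have the same power sums of orders below $s$, and satisfy
$$H(\Pi_n(\theta),\Pi_n(\vartheta))\le\kappa_n\Delta(\vartheta)\qquad(1\le n\le n_1).$$
They form a compact set containing $\theta$. Let $\theta'$ maximize $\Delta$ on this set. By Lemma 2 and the triangle inequality, a move on $s$ coordinates of $T$ stays in the set and increases $\Delta$. So no such move is possible at $\theta'$.

Suppose that all $\theta'_y$ with $y\in T$ lie in the interior of $I$.

- If they take $s$ distinct values, choose $f$ with these simple roots. A move is then possible for small $\varepsilon$.
- If $j+1$ distinct values are repeated, choose $f=P^2$, where $P$ has these simple roots. A move is again possible, since $f-\varepsilon=(P-\sqrt\varepsilon)(P+\sqrt\varepsilon)$.

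Hence there are at most $2j+1$ distinct values, of which at most $j$ are repeated. Take a monic $P$ of degree $j$, with roots in $I$, that vanishes at all repeated values and at as many others as possible. At most $j+1$ coordinates in $T$ are not roots of $P$. Since the power sums agree,
$$\Gamma(T)\le\sum_{y\in T}P(\theta_y)^2=\sum_{y\in T}P(\theta'_y)^2\le(j+1)(2w)^{2j}.$$
This contradicts (6). So $\theta'$ has a coordinate on the boundary of $I$.

Now let $P$ attain $\Gamma(T)$. The polynomial $G(t)=(t-a)^2P(t)^2$ is nonnegative and monic of degree $s$. Therefore
$$\Delta(\theta')=\sum_{y\in T}\big(G(\theta'_y)-G(\theta_y)\big)\le w^2\sum_{y\in T}P(\theta'_y)^2=w^2\Gamma(T)\le(3w)^s.\qquad∎$$

**Proof of Theorem 2.** Let $\mathbb P_0$ be the law of the data under a mixture of equivalent families with masses $q$ and $p_k(x)=a$. Let $\mathbb P_1$ be the law under any mixture of equivalent families with $p_k(x)=a'$. If $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le3/10$, validity gives $\mathbb P_0(a,a'\in\hat C)\ge1/2$. Under some component of $\mathbb P_0$, we then have $\operatorname{diam}\hat C\ge|a-a'|$ with probability at least $1/2$. We build three such pairs and keep the best.

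**Step 1: The label.** Swapping two masses $u,v$ in source $k$ changes the law of the data by at most
$$\sqrt{2n_k}\,|\sqrt u-\sqrt v|\tag{7}$$
in total variation. Swap $a$ with the mass of the block farthest from it. Then (7) is at most $\sqrt{2\lambda_0}=1/10$, and $|a-a'|\ge D/2$.

**Step 2: The pooled sample.** Write $a=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Obtain $a'$ by adding $t=1/(4\sqrt N)$ to $\phi$ if $a\le1/2$, and subtracting $t$ otherwise. In every source, replace one copy of $a$ by $a'$, choosing the copy at $x$ in source $k$, and rescale the other masses proportionally. If $a=1$, give the remainder to one other symbol.

Each observation contributes $H^2=2-2\cos t\le t^2$, so the total variation is at most $1/4$. With $\phi'=\min(\phi,\pi/2-\phi)$,
$$|a-a'|=\sin(2\phi'+t)\sin t\ge(2\phi'+t)t/4\gtrsim B(a,N).$$
If $m=1$, then $W^*\le B(a,N)$ and the proof is complete. Assume $m\ge2$.

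**Step 3: The moments.** Write $N_s=N_s(\mathcal K)$ and
$$V=\inf_{s\ge2\text{ even}}\max\{\gamma_s,\sqrt{a/N_s}\},\qquad w=\min(V,a)/200.$$
As $s\to\infty$, $\gamma_s$ is eventually zero and $N_s\to n_1$. Hence $V\le\sqrt{a/n_1}$. If $w\le D$, Step 1 already gives separation $w/2$. Assume $w>D$, so that $V>0$ and the block lies in $I$.

Let $s=2j+2$ be the least positive even integer with $\gamma_s<V$. Then $\sqrt{a/N_s}\ge V$. If $j\ge1$, we also have $\gamma_{2j}\ge V>3w$, which implies (6). If $j=0$, then (6) reads $m>1$. So Lemma 3 provides a vector $\theta'$. Replacing the block by $\theta'$ gives a probability distribution, because the sum is unchanged and $a-w>0$.

Let $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_1$ be the laws of the data when each source independently assigns the entries of $\theta$, respectively $\theta'$, in uniformly random order to its symbols corresponding to $\mathcal B$.

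Consider a source of size $n$, and first give it a $\mathrm{Poi}(n)$ sample size. Its data can then be generated from the unordered block counts by the same random mechanism under both laws. Its squared Hellinger distance is therefore at most $H^2(\Pi_n(\theta),\Pi_n(\theta'))$. The distance is nondecreasing in the sample size, and $\mathbb P(\mathrm{Poi}(n)\ge n)\ge1/2$ for integer $n$. Returning to size exactly $n$ thus costs at most a factor $2$ in $H^2$. Summing over the sources,
$$H^2(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\le2\sum_{k'}\kappa_{n_{k'}}^2(3w)^{2s}=2\big(39w\sqrt{N_s/a}\big)^{2s}\le2(39/200)^4<\frac1{100}.$$

Obtain $\mathbb P_0$ from $\bar{\mathbb P}_0$ by one swap in source $k$ that brings $a$ to the symbol $x$. Obtain $\mathbb P_1$ from $\bar{\mathbb P}_1$ by one swap that brings the boundary coordinate $a'$ of $\theta'$ to $x$. By (7), each swap costs at most $2w\sqrt{n_k/a}\le1/100$. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le3/10$, with $|a-a'|=w$.

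**Step 4: Combining the bounds.** We have $\min(a,\sqrt{a/N_s}+1/N_s)\le2\sqrt{a/N_s}$ for every $s$. Hence $\min(W(\lambda_0,\mathcal K),a)\le D+3\min(V,a)$. Since $\theta_+\le a+D$, it follows that
$$W^*\le2D+1/N+600w.$$
One of the three separations is therefore at least $cW^*$. ∎

**Proof of Corollary 1.** The quantities in Definition 2 that determine $\mathcal B$, $\mathcal R$ and $W$ involve the sizes and the level only through the ratios $n_{k'}/\lambda$. For the enlarged samples, Theorem 1 thus gives length at most $CW(\lambda_0,\mathcal R)$, computed with the original sizes.

At level $\lambda_0$, the set $\mathcal R$ contains all sources of size at least $n_k$. These contribute at least $n_k^{s-1}\alpha N$ to $\sum_{k'}n_{k'}^s$, and the others contribute at most $n_k^{s-1}(1-\alpha)N$. Hence $N_s(\mathcal R)\ge\alpha N_s(\mathcal K)$, and the length is at most $CW/\alpha$ with $W=W(\lambda_0,\mathcal K)$.

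It remains to compare $W$ with $\theta_++1/N$. If $W\le a$, then $W=W^*$. If $\theta_+=0$, the order $s=1$ gives $W\le1/N$. If $\theta_+\ge1/n_1$, letting $s\to\infty$ gives $W\le D+B(a,n_1)\le3\theta_+$. In the remaining case, the order $s=1$ gives $W\le3m_+(\theta_++1/N)$. ∎

## Appendix C. Pooling Parities: Proofs

Let $Y\sim\mathrm{Poi}(\beta)$ and $Y'\sim\mathrm{Poi}(\beta')$ be independent, and put $\psi=\mathbb E\operatorname{sign}(Y-Y')$. Comparing the probabilities of $(i,i')$ and $(i',i)$ for $i>i'$ shows two facts. First, $\psi$ has the sign of $\beta-\beta'$. Second, $|\psi|$ is the total variation distance between the laws of $(Y,Y')$ and $(Y',Y)$.

**Lemma 4.** If $\beta'\ge1/16$ and $z=|\sqrt\beta-\sqrt{\beta'}|$, then $|\psi|\ge1-e^{-z/5}$.

**Proof of Lemma 4.** The Hellinger affinity of the two laws is $e^{-z^2}$, so $|\psi|\ge1-e^{-z^2}$. This suffices for $z\ge1$.

For $z\le1$, choose $\phi\in(0,\pi/2]$ with $\sin\phi=1/(4\sqrt\beta+4\sqrt{\beta'})$. The variable $\sin(\phi(Y-Y'))$ is bounded by $1$ and changes sign when $Y$ and $Y'$ are exchanged. Using $1-\cos\phi\le\sin^2\phi$, we get
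$$|\psi|\ge|\mathbb E\sin(\phi(Y-Y'))|=e^{-(\beta+\beta')(1-\cos\phi)}\sin(z/4)\ge e^{-1/16}\sin(z/4)\ge z/5.\qquad∎$$

**Proof of Theorem 3.**

**Step 1: The event $\Omega_{\rm par}$ and coverage.** Extend each sample to an infinite sequence, and define $\xi_{k'}(t)$ without truncating the Poisson sample size. For $n\ge6\ell$, truncation has probability at most $(e/4)^{n/2}\le e^{-\ell}$. Let $\Omega_{\rm par}$ be the event that no truncation occurs and that
$$\Big|\sum_{k'\le h}\big(\xi_{k'}(t)-\mathbb E\xi_{k'}(t)\big)\Big|\le\sqrt{2h\ell'}$$
for all grid points $t$ and all $h$ with $n_h\ge6\ell$. By Hoeffding's inequality, $\mathbb P(\Omega_{\rm par}^c)\le Ke^{-\ell}+2K(N+1)e^{-\ell'}=3Ke^{-\ell}$.

The Poisson counts of different symbols are independent. Hence $\mathbb E\xi_{k'}(t)$ is a product of $d$ factors of the form $\psi$, and it has the sign of $\prod_{i'}(q_{i'}-t)$.

Algorithm 3 is called only when $J=\{i\}$ and $\hat g>4r_1$. On $\Omega$, we then have $q_i=a$, and every $t\in I_*$ lies strictly between the masses of lower rank and those of higher rank. The sign is therefore $(-1)^{i-1}\operatorname{sign}(a-t)$ for every source. So every deletion is on the correct side of $a$, and $a\in I_{\rm par}$.

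**Step 2: Length.** We may assume $N'>0$. Under the hypothesis of the theorem, Step 3 of the proof of Theorem 1 gives $|J|=1$ and $k\in\mathcal A$, so Algorithm 3 is called. Every $t\in I_*$ satisfies $|\sqrt t-\sqrt a|\le2r_1\le g_y/4$ for all $y\ne x$. Put
$$\rho=30\sqrt{\ell'\log(eK)/N'}.$$
If $\rho>n_1^{-1/2}$, then $|\sqrt t-\sqrt a|\le2\sqrt\ell\,\rho$ throughout $I_*$.

Suppose instead that $\rho\le n_1^{-1/2}$. Take a grid point $t\in I_*$ with $t\ge a/4$ and $|\sqrt t-\sqrt a|\ge\rho$. For each source counted in $N'$ we have $n_{k'}t/2\ge1/8$. Applying Lemma 4 to each factor gives
$$|\mathbb E\xi_{k'}(t)|\ge b_{k'}:=\frac{\rho\sqrt{n_{k'}}}{10}\prod_{y\ne x}\big(1-e^{-\sqrt{n_{k'}}g_y/10}\big).$$
These sources form an initial segment of $\mathcal K$, the $b_{k'}$ are nonincreasing, and $\sum b_{k'}^2=9\ell'\log(eK)$. Since $\sum_{h\le K}1/h\le\log(eK)$, some $h$ satisfies $hb_h^2\ge9\ell'$. The mean of $\sum_{k'\le h}\xi_{k'}(t)$ then has modulus at least $3\sqrt{h\ell'}>2\sqrt{2h\ell'}$, so a deletion occurs at $t$.

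The square roots of consecutive grid points differ by at most $N^{-1/2}\le\rho$. Hence no point with $\sqrt t>\sqrt a+2\rho$ survives. If $\sqrt a\ge4\rho$, no point with $\sqrt t<\sqrt a-2\rho$ survives either. If $\sqrt a<4\rho$, every $t\le a$ already satisfies $|\sqrt t-\sqrt a|<4\rho$.

In all cases, every point $t$ of the output satisfies $|\sqrt t-\sqrt a|\le4\sqrt\ell\,\rho\lesssim\sqrt{\Lambda/N'}$, which gives the stated length. ∎
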